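\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{\bf {\em Wolbachia} replacement under insecticide pressure:\\
a parameter-free impulsive feedback\\ and a heterozygote threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em Wolbachia}-infected mosquitoes are released to replace the wild populations that transmit dengue, often in places where insecticides have made these populations resistant.
P\'erez Estigarribia, Bliman and Schaerer modelled this situation.
They obtained replacement in a reduced model, by continuous releases computed from the full state and the exact parameters, under lower bounds on the fitness of the infected at carrying capacity.
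We give an impulsive feedback law that contains no model parameter and uses only sampled counts of infected and uninfected adults, with bounded multiplicative errors.
It applies to the reduced model and, if larvae leave their stage faster than resistant wild adults die, to the complete 12-dimensional one.
Suppose that the resistance allele is present and strictly selected, and that the resistant infected are viable.
The law then achieves replacement with finitely many releases whenever the released insects carry this allele at a frequency bounded away from zero.
For fully susceptible insects released among wild carriers of the allele, it does so whenever an explicit reproduction number $\kappa$ of the infected heterozygotes, taken at zero density, is at least 1.
This is the best possible condition that does not involve the wild fertility: if $\kappa<1$ and this fertility is large, no schedule of susceptible releases replaces a resistant population.
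\end{abstract}

\section{Introduction}

The bacterium {\em Wolbachia} is passed from mother to offspring and lowers the ability of {\em Aedes} mosquitoes to transmit dengue.
Its spread in a wild population interacts with chemical control \cite{HT}.
In Rio de Janeiro, a strain susceptible to pyrethroids failed to establish itself among resistant wild insects, whereas a resistant strain succeeded \cite{G19}; this outcome was modelled in \cite{G20}.

Feedback laws for models without genetics were designed in \cite{BACS} and, with interval observers, in \cite{B19}.
Impulsive releases have been optimized in open loop, see {\em e.g.}\ \cite{ABPR,NNV}, and computed from sampled measurements for the sterile insect technique \cite{BCDV}.
The closest work, and to our knowledge the best control result that accounts for resistance, is that of P\'erez Estigarribia, Bliman and Schaerer \cite{PBS}.
They introduce a 12-dimensional model and a 6-dimensional reduction.
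For the latter, their Theorems 8 and 9 give state feedbacks that vanish in finite time and lead to the resistant infected equilibrium, provided that
\begin{equation}
\label{old}
\mu^U_1+m^W_i(b^{**})-\mu^W_i>0,
\end{equation}
with $i=2$ if the released insects are resistant, and $i=3$ if they are susceptible.
Here $m^W_i$ and $\mu^W_i$ are the recruitment and death rates of the infected heterozygotes ($i=2$) or susceptible homozygotes ($i=3$), $\mu^U_1$ is the death rate of resistant wild adults, and $b^{**}$ is the larval density at the target.
Output feedback and impulsive control are left there for future work.

This note treats both questions, for the complete model as well as the reduced one, and determines how far \eqref{old} can be relaxed.
Under the standing assumptions of Section~\ref{sec:ass}, and provided the resistance allele is present, \eqref{old} may be dropped as soon as the released strain carries this allele at some positive frequency.
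For a susceptible strain released among wild carriers of the allele, it may be replaced by a condition $\kappa\geq 1$, which for the reduced model reads
\begin{equation}
\label{new}
\mu^U_1+m^W_2(0)-\mu^W_2\geq 0 .
\end{equation}
Thus the heterozygote takes the place of the susceptible homozygote, and zero density that of the carrying capacity.
Like \eqref{old}, condition \eqref{new} does not involve the wild fertility, and it is the weakest sufficient condition with this property.

The models are recalled in Section~\ref{sec:model}, and Section~\ref{sec:bal} derives two balance equations for the resistance allele.
Section~\ref{sec:fb} introduces the feedback law and proves the replacement results, Theorems~\ref{th:res} and~\ref{th:sus}.
Section~\ref{sec:obs} gives an explicit condition under which all susceptible releases fail (Theorem~\ref{th:obs}), and deduces the optimality of the threshold.
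The old and new conditions are compared numerically in Section~\ref{sec:num}.

\section{Controlled models}
\label{sec:model}

\subsection{Preliminaries}

\subsubsection{Notations and state variables}

We follow \cite{PBS}.
The exponent $\eta=U,W$ distinguishes uninfected from infected insects.
The index $i=1,2,3$ stands for the genotypes $(r,r)$, $(r,s)$, $(s,s)$, where $r$ is the resistance allele.
The densities of larvae and adults are $L^\eta_i$ and $A^\eta_i$.
They form the vectors $L^\eta,A^\eta\in\mathbb R^3_+$ and $L,A\in\mathbb R^6_+$, and $|\cdot|$ is the sum of the components.
For any quantity indexed by genotype we put $X_r:=X_1+\frac12X_2$ and $X_s:=X_3+\frac12X_2$, and we let $|A_j|:=A^U_j+A^W_j$ for $j=r,s$.
We abbreviate
\[
U:=|A^U|,\quad W:=|A^W|,\quad \ell:=|L^W|,\quad R:=A^W_r,\quad u:=\frac{U}{|A|},\quad \mu_0:=\mu^U_1 .
\]

\subsubsection{Inheritance}

With random mating, perfect maternal transmission and complete cytoplasmic incompatibility, the heredity functions of \cite{PBS} are
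\begin{gather*}
\alpha^U_1=\frac{(A^U_r)^2}{|A|},\qquad \alpha^U_2=\frac{2A^U_rA^U_s}{|A|},\qquad \alpha^U_3=\frac{(A^U_s)^2}{|A|},\\
\alpha^W_1=\frac{|A_r|A^W_r}{|A|},\qquad \alpha^W_2=\frac{|A_s|A^W_r+|A_r|A^W_s}{|A|},\qquad \alpha^W_3=\frac{|A_s|A^W_s}{|A|}.
\end{gather*}
They are set to zero at $A=0$, as is $u$.
By summation, for $j=r,s$,
\begin{equation}
\label{sums}
|\alpha^U|=uU,\qquad \alpha^U_j=uA^U_j,\qquad |\alpha^W|=W,\qquad
\alpha^W_j=\Big(1-\frac u2\Big)A^W_j+\frac{1-u}{2}A^U_j .
\end{equation}

\subsection{Complete and reduced models}

For $\sigma\in\{0,1\}$, consider
\begin{subequations}
\label{sys}
\begin{align}
\label{sysL}
\sigma\dot L^\eta_i&=\omega^\eta\alpha^\eta_i(A)-g^\eta_i(|L|)L^\eta_i,\\
\label{sysA}
\dot A^\eta_i&=\nu L^\eta_i-\mu^\eta_iA^\eta_i+v^\eta_i,\qquad v^U_i=0 .
\end{align}
\end{subequations}
The fertilities $\omega^\eta$, the maturation rate $\nu$ and the adult death rates $\mu^\eta_i$ are positive constants.
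The function $g^\eta_i$, written $\hat\mu^\eta_i+\nu$ in \cite{PBS}, is the rate at which larvae die or mature.
The input $v^W\geq0$ is the sum of a locally integrable function and of impulses at isolated times.
Trajectories are taken right-continuous.

The complete model corresponds to $\sigma=1$.
The reduced model corresponds to $\sigma=0$: then \eqref{sysL} defines $L$ as a function of $A$, and the recruitment rates are $m^\eta_i(b):=\nu\omega^\eta/g^\eta_i(b)$.
We treat both cases together, any term $\sigma\dot x$ being read as zero when $\sigma=0$.

\subsection{Assumptions}
\label{sec:ass}

The following hypotheses hold throughout.
\begin{itemize}
\item[(H1)] The $g^\eta_i$ are positive, locally Lipschitz, strictly increasing and unbounded on $[0,+\infty)$.
\item[(H2)] $g^\eta_i$ and $\mu^\eta_i$ are nondecreasing in $i$; $g^U_i\leq g^W_i$ and $\mu^U_i\leq\mu^W_i$; and $\mu^U_1<\mu^W_2$.
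\item[(H3)] Either $\mu^W_1<\mu^W_3$, or $g^W_1(b)<g^W_3(b)$ for all $b\geq0$.
\item[(H4)] $\nu\omega^W>g^W_1(0)\mu^W_1$.
\item[(H5)] $\sigma\mu_0<g^U_1(0)$.
\end{itemize}
Hypotheses (H1), (H2) and the viability condition (H4) describe the setting of \cite{PBS}.
For the strictness of selection, that paper refers to \cite{PBS0}, from which we take (H3) and the Lipschitz regularity.
Hypothesis (H5) is void for the reduced model.
For the complete one it is a mild form of the assumption, made in \cite{PBS}, that the larval phase is the faster one.

By (H1) and (H4), there is a unique $b^{**}>0$ with $g^W_1(b^{**})=\nu\omega^W/\mu^W_1$.
The target is the equilibrium $E^W$ whose only nonzero components are $L^W_1=b^{**}$ and $A^W_1=\nu b^{**}/\mu^W_1$.
The resistant wild equilibrium $E^U$ is defined in the same way.
It exists in particular when $\omega^U\geq\omega^W$.

\subsection{Well-posedness and a priori estimates}

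When $\sigma=0$, the number $b=|L|$ solves $b=\sum\omega^\eta\alpha^\eta_i(A)/g^\eta_i(b)$.
The right-hand side is nonincreasing in $b$ and Lipschitz in $A$, so the solution is unique and Lipschitz in $A$.
Both models therefore have unique nonnegative solutions.

\begin{lemma}[A priori estimates]
\label{le:apriori}
Solutions are global, and they are bounded if the total amount released is finite.
For each $h>0$ there is a constant $C$, depending only on $h$ and the model, such that for any input and any $t\geq h$,
\begin{equation}
\label{apriori}
|L^U|\leq CU,\qquad \ell\leq CW,\qquad |\dot U|\leq CU,\qquad |\dot A^U_r|\leq CA^U_r ,
\end{equation}
and $|\dot W|\leq CW$ on the intervals without release.
\end{lemma}

\begin{proof}
Let $Y:=|A|+\sigma\theta|L|$ with $\theta:=\mu_0/(2\max_\eta\omega^\eta)$.
Since $|\alpha|\leq|A|$ and $g^U_1$ tends to infinity,
\[
\dot Y\leq-\tfrac{\mu_0}{2}|A|+\big(\nu-\theta g^U_1(|L|)\big)|L|+|v^W|\leq-\tfrac{\mu_0}{2}Y+C+|v^W| .
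\]
This gives the first assertion.
By \eqref{sums}, point 1 of Lemma~\ref{le:casc} in the Appendix applies to the pairs $(|L^U|,U)$, $(L^U_r,A^U_r)$ and $(\ell,W)$.
The bounds on the derivatives then follow from \eqref{sysA}.
\end{proof}

From now on, $c$ and $C$ denote positive constants whose values may change from line to line.
They may depend on the trajectory unless otherwise stated, but never on time.

\section{Balance equations}
\label{sec:bal}

We follow the resistance allele among the infected in two ways: by its frequency and by a weighted count.
The identities of this section hold between releases.

\subsection{Frequency of the resistance allele}

When $W,\ell>0$, let $p_A:=R/W$ and $p_L:=L^W_r/\ell$.
From \eqref{sums} and \eqref{sys},
\begin{subequations}
\label{freq}
\begin{align}
\label{freqA}
\dot p_A&=\nu\frac{\ell}{W}(p_L-p_A)+S_A,\\
\label{freqL}
\sigma\dot p_L&=\omega^W\frac{W}{\ell}(p_A-p_L)+S_L+F .
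\end{align}
\end{subequations}
The gene flow from the uninfected is
\begin{equation}
\label{flow}
F:=\frac{\omega^W}{\ell}(\alpha^W_r-R)\geq-\omega^W\frac{W}{\ell}\,\frac u2\,p_A .
\end{equation}
The selection among adults is
\[
S_A:=(\mu^W_2-\mu^W_1)(1-p_A)\frac{A^W_1}{W}+(\mu^W_3-\mu^W_2)\,p_A\frac{A^W_3}{W},
\]
and $S_L$ is the same expression in $g^W_i(|L|)$, $p_L$ and $L^W_i/\ell$.
Since $p_A\geq A^W_1/W$ and $1-p_A\geq A^W_3/W$, and likewise for the larvae,
\begin{equation}
\label{sel}
S_A\geq(\mu^W_3-\mu^W_1)\frac{A^W_1A^W_3}{W^2}\geq0,\qquad
S_L\geq\big(g^W_3(|L|)-g^W_1(|L|)\big)\frac{L^W_1L^W_3}{\ell^2}\geq0 .
\end{equation}
We shall work with
\[
P:=p_A\quad\text{if }\sigma=0,\qquad P:=\min\{p_A,p_L\}\quad\text{if }\sigma=1 .
\]
For $\sigma=0$, notice that \eqref{freqL}, \eqref{flow} and \eqref{sel} give
\begin{equation}
\label{pL}
p_L\geq(1-u/2)\,p_A .
\end{equation}

\subsection{Weighted count of the resistance allele}

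Define
\begin{equation}
\label{kappa}
\kappa:=\frac{\nu\omega^W}{(g^W_2(0)-\sigma\mu_0)(\mu^W_2-\mu_0)},\qquad
\kappa_1:=\frac{\nu\omega^W}{(g^W_1(0)-\sigma\mu_0)\,\mu^W_1}.
\end{equation}
The denominators are positive by (H2) and (H5), and $\kappa_1>1$ by (H4).
The inequality $\kappa\geq1$ says that, without competition, a line of infected heterozygotes declines no faster than a resistant wild population that has stopped reproducing.
For $\sigma=0$ it is \eqref{new}.

Consider
\[
\Phi:=\frac{A^W_1}{\mu^W_1}+\frac{A^W_2}{2(\mu^W_2-\mu_0)}+\frac{\sigma}{\omega^W}\Big(\kappa_1L^W_1+\frac\kappa2L^W_2\Big).
\]
The weights make the larval terms cancel at zero density.
With $\Delta_i:=g^W_i(|L|)-g^W_i(0)$, system \eqref{sys} yields, for both values of $\sigma$,
\[
\dot\Phi+\mu_0\Phi=\kappa_1\alpha^W_1+\frac\kappa2\alpha^W_2-R+\frac{\mu_0}{\mu^W_1}A^W_1
-\frac1{\omega^W}\Big(\kappa_1\Delta_1L^W_1+\frac\kappa2\Delta_2L^W_2\Big).
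\]
Along a bounded trajectory $\Delta_i\leq C|L|$, so that by \eqref{sums}
\begin{gather}
\label{count}
\dot\Phi+\mu_0\Phi\geq\Gamma-\frac u2R-C|L|\,L^W_r,\\
\label{Gamma}
\Gamma:=(\kappa_1-1)\alpha^W_1+\frac{\kappa-1}{2}\alpha^W_2+\frac{1-u}{2}A^U_r .
\end{gather}

The two descriptions complement each other.
Competition may reduce $\Phi$, but does not harm $P$.
A susceptible release may reduce $P$, but leaves $\Phi$ unchanged.

\section{Impulsive output feedback}
\label{sec:fb}

Let $0=t_0<t_1<\cdots$ be sampling times with $0<h_-\leq t_{k+1}-t_k\leq h_+$.
For $k\geq1$, two counts $y^U_k,y^W_k$ are available, and for some $K\geq1$,
\begin{equation}
\label{meas}
K^{-1}U(t_k)\leq y^U_k\leq KU(t_k),\qquad K^{-1}W(t_k^-)\leq y^W_k\leq KW(t_k^-).
\end{equation}
By Lemma~\ref{le:apriori}, for $k\geq2$ this also covers counts made at any moment of $[t_{k-1},t_k)$, at the price of a larger $K$.
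At time $t_k$ one releases $\Lambda_k$ infected adults, with genotype proportions given by a probability vector $\pi_k\in\mathbb R^3_+$, according to
\begin{equation}
\label{law}
A^W(t_k)=A^W(t_k^-)+\Lambda_k\pi_k,\qquad
\Lambda_k:=\begin{cases}k^{5/3}\,y^U_k&\text{if }y^W_k<k^{4/3}\,y^U_k,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
We speak of a {\em release} only when $\Lambda_k>0$.
Computing $\Lambda_k$ requires no knowledge of the model, nor of $K$, $h_\pm$ or $\pi_k$.

The idea of blocking wild reproduction by keeping $W/U$ large is that of \cite{B19}.
This ratio is made to grow exponentially in \cite{PBS}, and impulses computed from sampled wild counts appear in \cite{BCDV}.
Overcoming unknown parameters by a growing gain is classical in adaptive control \cite{I}.
What matters in \eqref{law} is the ordering $1<\frac43<\frac53<2$.
The first inequality makes $u$ integrable, the second leaves selection time to act between releases, and the third settles the critical case $\kappa=1$.

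In the rest of this section, trajectories are those of \eqref{sys} under \eqref{meas}--\eqref{law}.

\subsection{Decay of the uninfected population}

\begin{proposition}[Decay of the uninfected and total cost]
\label{pr:decay}
There is a constant $C$, depending only on the model, $K$ and $h_\pm$, such that for $t\geq\tau\geq t_1$,
\begin{gather}
\label{ratio}
U(t)\leq Ct^{-4/3}W(t),\\
\label{decay}
U(t)+|L^U(t)|\leq Ce^{-\mu_0(t-\tau)}U(\tau),\\
\label{cost}
\sum_{k\geq1}\Lambda_k\leq C\big(U(0)+\sigma|L^U(0)|\big).
\end{gather}
In particular, every trajectory is bounded.
\end{proposition}

\begin{proof}
In both cases of \eqref{law}, $W(t_k)\geq K^{-2}k^{4/3}U(t_k)$.
On $[t_k,t_{k+1})$ we have $\dot W\geq-\mu^W_3W$, $\dot U\leq CU$ and $t\leq2kh_+$.
This proves \eqref{ratio}, and hence $\int_0^\infty u\,dt\leq C$.

Let $Z:=U+\sigma\theta|L^U|$ with $\theta:=\nu/(g^U_1(0)-\sigma\mu_0)$.
Then
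\[
\dot Z\leq\nu|L^U|-\mu_0U+\theta\omega^UuU-\theta g^U_1(0)|L^U|\leq(-\mu_0+\theta\omega^Uu)Z ,
\]
so $Z(t)\leq Ce^{-\mu_0(t-\tau)}Z(\tau)$ for $t\geq\tau\geq0$.
Together with \eqref{apriori} this gives \eqref{decay}.
It also gives $\Lambda_k\leq Ck^{5/3}e^{-\mu_0h_-k}Z(0)$, whence \eqref{cost}.
\end{proof}

We say that {\em the allele $r$ is present} if it is carried by part of the initial population or by some release.
This is clearly necessary for convergence to $E^W$.

\begin{lemma}[Comparison of the compartments]
\label{le:comp}
If the allele $r$ is present, then for large $t$ one has $R>0$, $L^W_r>0$, $u\leq\frac12$, and
\begin{equation}
\label{comp}
|L|\leq CW,\qquad U\leq Ct^{-4/3}\ell,\qquad L^W_r\leq CR,\qquad cR\leq\Phi\leq CR .
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $u$ and $|L|$ come from \eqref{apriori} and \eqref{ratio}.
For large $t$, $R+A^U_r>0$, so $\alpha^W_r>0$ by \eqref{sums}, and therefore $L^W_r,R>0$.

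For $\tau\in[t-1,t]$, formulas \eqref{sums}, \eqref{apriori} and \eqref{ratio} give
\[
|\alpha^W(\tau)|=W(\tau)\geq ct^{4/3}U(t),\qquad \alpha^W_r(\tau)\geq\tfrac14A^U_r(\tau)\geq cA^U_r(t).
\]
The trajectory being bounded, point 2 of Lemma~\ref{le:casc} yields $\ell(t)\geq ct^{4/3}U(t)$ and $R(t)\geq cA^U_r(t)$.
The latter implies $\alpha^W_r\leq CR$, so $L^W_r\leq CR$ by point 1 of the same lemma.
The bounds on $\Phi$ follow.
\end{proof}

\subsection{Selection and end of the releases}

Selection of the fittest homozygote was proved in \cite[Theorem 14]{PBS0} for reduced models of one isolated population, using the monotonicity of the allelic ratio.
With two life phases and gene flow, $P$ retains this monotonicity up to an integrable error.

\begin{proposition}[Selection between releases]
\label{pr:sel}
Assume that the allele $r$ is present.
\begin{enumerate}
\item Between releases, for almost every large $t$,
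\begin{equation}
\label{mono}
\dot P\geq-Ct^{-4/3}P .
\end{equation}
\item If $\liminf_{t\to\infty}P>0$, then for each $\xi\in(0,1)$ there is $T>0$ such that $P(t)\geq1-\xi$ whenever $t\geq2T$ and $(t-T,t]$ contains no release.
\end{enumerate}
\end{proposition}

\begin{proof}
$\bullet$ For $\sigma=0$, \eqref{mono} follows from \eqref{freqA}, \eqref{pL}, $\ell\leq CW$ and \eqref{ratio}.
Let $\sigma=1$.
Almost everywhere, the derivative of a minimum of absolutely continuous functions is that of any function attaining it.
If $p_A\leq p_L$, then $\dot p_A\geq0$.
If $p_L\leq p_A$, then by \eqref{flow} and \eqref{comp},
\[
\dot p_L\geq\omega^W\frac W\ell\Big(\big(1-\tfrac u2\big)p_A-p_L\Big)\geq-\frac{\omega^WU}{2\ell}\,p_L\geq-Ct^{-4/3}p_L .
\]
This proves point 1.
The same estimates show that $F\geq-Ct^{-4/3}$ for both values of $\sigma$.

$\bullet$ For point 2, we claim that there is $c_\xi>0$ with the following property: if $\tau$ is large, $(\tau,\tau+5]$ contains no release, and $P\leq1-\xi/2$ on $[\tau,\tau+5]$, then
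\begin{equation}
\label{gain}
P(\tau+5)\geq P(\tau)+c_\xi .
\end{equation}
Put $w:=W(\tau)$.
The constants below may depend on $\xi$, but not on $\tau$.
On $[\tau,\tau+5]$ we have $cw\leq W\leq Cw$, $\ell\leq Cw$, and $R\geq cw$ because $\liminf P>0$.
By Lemma~\ref{le:casc}, $\ell\geq cw$ on $[\tau+1,\tau+5]$.
Since $P(\tau+1)\leq1-\xi/2$, we get $A^W_s+\sigma L^W_s\geq cw$ at time $\tau+1$.
The loss rates are bounded, so $A^W_s\geq cw$ on $[\tau+2,\tau+5]$.
On that interval,
\[
\alpha^W_1\geq\frac{R^2}{2W}\geq cw,\qquad\alpha^W_3\geq\frac{(A^W_s)^2}{2W}\geq cw .
\]
By Lemma~\ref{le:casc} again, $L^W_i,A^W_i\geq cw$ for $i=1,3$ on $J:=[\tau+3,\tau+5]$.
In view of \eqref{sel}, (H3) and the boundedness of $|L|$, it follows that $S_A+S_L\geq c$ on $J$.

If $\sigma=0$, eliminating $p_L-p_A$ from \eqref{freq} gives
\[
\dot p_A=S_A+\frac{\nu\ell^2}{\omega^WW^2}(S_L+F)\geq c-C\tau^{-4/3}\quad\text{on }J .
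\]
If $\sigma=1$, regard \eqref{freq} as a linear system in $(p_A,p_L)$ with forcing $(S_A,S_L+F)$.
On $J$, its matrix has zero row sums and off-diagonal entries in $[c,C]$.
Its transition matrices are thus stochastic, and all their entries are at least $c$ over time spans between 1 and 2.
We apply variation of constants on $J$, and keep the contribution of $(S_A,S_L)$ on $[\tau+3,\tau+4]$.
In both cases,
\[
P(\tau+5)\geq P(\tau+3)+c-C\tau^{-4/3}.
\]
Applying \eqref{mono} on $[\tau,\tau+3]$ proves \eqref{gain}.

$\bullet$ Since $0\leq P\leq1$, by \eqref{gain} any sufficiently late interval without release, of length $T\geq5(2+1/c_\xi)$, contains a time at which $P>1-\xi/2$.
By \eqref{mono}, $P\geq1-\xi$ from then until the end of the interval, if the latter starts late enough.
As $t-T\geq T$, it suffices to take $T$ large.
\end{proof}

The next result reduces the control problem to a lower bound on $P$.

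\begin{proposition}[Persistence of resistance implies replacement]
\label{pr:end}
If the allele $r$ is present and $\liminf_{t\to\infty}P>0$, then there are finitely many releases and the trajectory converges to $E^W$.
\end{proposition}

\begin{proof}
$\bullet$ We first show that there is $c_*>0$ such that, for large $\tau$,
\begin{equation}
\label{floor}
W(t)\geq c_*W(\tau)\quad\text{whenever $t\geq\tau$ and $(\tau,t]$ contains no release.}
\end{equation}
By (H4), choose $\theta$ with $\mu^W_1/\omega^W<\theta<\nu/g^W_1(0)$.
Let $Y:=W+\sigma\theta\ell$, so that $W\leq Y\leq CW$.
Between releases,
\[
\dot Y=(\theta\omega^W-\bar\mu)W+(\nu-\theta\bar g)\ell,
\]
where $\bar\mu:=\sum_i\mu^W_iA^W_i/W$ and $\bar g:=\sum_ig^W_i(|L|)L^W_i/\ell$.
Genotypes 2 and 3 make up a fraction at most $2(1-p_A)$ of the infected adults, and at most $2(1-p_L)$ of the infected larvae.
Hence, using \eqref{pL} if $\sigma=0$,
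\begin{equation}
\label{means}
0\leq\bar\mu-\mu^W_1\leq C(1-P),\qquad0\leq\bar g-g^W_1(|L|)\leq C(1-P+u).
\end{equation}
As $|L|\leq CY$ and $u\to0$, there are $\xi,Y_0>0$ such that $\dot Y\geq0$ whenever $t$ is large, $P\geq1-\xi$ and $Y\leq Y_0$.
Take the corresponding $T$ from Proposition~\ref{pr:sel}.
For $t\leq\tau+T$ we have $W(t)\geq e^{-\mu^W_3T}W(\tau)$.
For later $t$, as long as no release has occurred, $Y(t)\geq\min\{Y(\tau+T),Y_0\}$.
Since $W$ is bounded, \eqref{floor} follows.

$\bullet$ Let $k<k'$ be the indices of two consecutive releases, with $k$ large.
Then $U(t_k)>0$, and \eqref{floor} gives
\[
W(t_{k'}^-)\geq c_*K^{-1}k^{5/3}U(t_k).
\]
A release is triggered at $t_{k'}$, and $k'\leq k(1+k'-k)$.
Therefore, by \eqref{decay},
\[
W(t_{k'}^-)\leq K^2(k')^{4/3}U(t_{k'})\leq Ck^{4/3}(1+k'-k)^{4/3}e^{-\mu_0h_-(k'-k)}U(t_k)\leq Ck^{4/3}U(t_k).
\]
Thus $k^{1/3}\leq C$, and there are finitely many releases.

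$\bullet$ Now $P\to1$ by Proposition~\ref{pr:sel}, $\liminf W>0$ by \eqref{floor}, and $U,|L^U|\to0$.
By \eqref{means},
\[
\sigma\dot\ell=\omega^WW-g^W_1(\ell)\ell+o(1),\qquad\dot W=\nu\ell-\mu^W_1W+o(1).
\]
We use the fluctuation lemma \cite{HHG}: a bounded $C^1$ function approaches its upper limit, and also its lower limit, along a sequence of times on which its derivative tends to zero.
(For $\sigma=0$, the first relation is algebraic and the lemma is needed only for $W$.)
Denoting upper and lower limits by the indices $+$ and $-$, we get
\[
g^W_1(\ell_+)\ell_+\leq\omega^WW_+\leq\frac{\nu\omega^W}{\mu^W_1}\ell_+,\qquad
g^W_1(\ell_-)\ell_-\geq\omega^WW_-\geq\frac{\nu\omega^W}{\mu^W_1}\ell_- .
\]
Since $W_->0$, we have $\ell_->0$, and so $\ell_+\leq b^{**}\leq\ell_-$.
Hence $\ell\to b^{**}$ and $W\to\nu b^{**}/\mu^W_1$.
As $p_A,p_L\to1$, the trajectory converges to $E^W$.
\end{proof}

\subsection{Replacement results}

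We can now state the main results.
They hold under (H1)--(H5), for both models, for any sampling bounds $h_\pm$ and any counts satisfying \eqref{meas}.
The frequency of $r$ in the $k$-th batch is $\pi_{k,r}=\pi_{k,1}+\frac12\pi_{k,2}$.

\begin{theorem}[Replacement by a partly resistant strain]
\label{th:res}
Assume $\inf_k\pi_{k,r}>0$.
On every trajectory along which the allele $r$ is present, the law \eqref{law} makes finitely many releases, of total size bounded by \eqref{cost}, and the state converges to $E^W$.
\end{theorem}

The allele is automatically present if the initial population is nonzero and uninfected, since a release then occurs at $t_1$.
Theorem~\ref{th:res} dispenses with hypothesis \eqref{old} of \cite[Theorem 8]{PBS}, and does not require a purely resistant strain.

\begin{theorem}[Replacement by an arbitrary strain]
\label{th:sus}
Let the $\pi_k$ be arbitrary, for instance $\pi_k=(0,0,1)$.
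The conclusions of Theorem~\ref{th:res} hold in each of the following cases:
\begin{enumerate}
\item $\kappa>1$ and the allele $r$ is present;
\item $\kappa=1$ and the initial uninfected population carries the allele $r$.
\end{enumerate}
\end{theorem}

Hypothesis \eqref{old} of \cite[Theorem 9]{PBS} implies $\kappa>1$, because $m^W_2(0)>m^W_3(b^{**})$ and $\mu^W_2\leq\mu^W_3$.
In Theorem~\ref{th:sus}, the mortalities of the released genotype $(s,s)$ may be arbitrarily large.

\begin{proof}[Proof of Theorem~\ref{th:res}]
Let $\pi_*:=\inf_k\pi_{k,r}$.
At a release, $p_A$ becomes a convex combination of its former value and $\pi_{k,r}$, while for $\sigma=1$ the frequency $p_L$ does not jump.
Hence $\min\{P,\pi_*\}$ has no downward jump.
For large $t$ it is positive and satisfies \eqref{mono}.
As $t^{-4/3}$ is integrable at infinity, $\liminf P>0$, and Proposition~\ref{pr:end} applies.
\end{proof}

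\begin{proof}[Proof of Theorem~\ref{th:sus}]
Again it suffices to prove that $\liminf P>0$.
All times below are large.

$\bullet$ Put $\varphi(t):=t^{5/3}e^{-\mu_0t}$.
Just after a release, \eqref{law} and \eqref{decay} give
\[
W(t_k)\leq(K^2k^{4/3}+Kk^{5/3})U(t_k)\leq C\varphi(t_k).
\]
Since $\Phi\leq CR$, there is a constant $N$ such that $\Phi/\varphi\leq Np_A$ just after every release.
Define
\[
V:=\min\Big\{\frac\Phi\varphi,\;NP\Big\}>0 .
\]
A release does not decrease $\Phi$ and, for $\sigma=1$, does not change $p_L$.
By the choice of $N$, the term $Np_A$ may be omitted from the minimum just after the release.
Therefore $V$ has no downward jump.

$\bullet$ We show that, almost everywhere between releases,
\begin{equation}
\label{V}
\dot V\geq-Ct^{-4/3}V .
\end{equation}
Where $V=NP$, this is \eqref{mono}.
Where $V=\Phi/\varphi$, we have $cR\leq\Phi\leq N\varphi R/W$, so that the density is low:
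\[
|A|+|L|\leq CW\leq C\varphi .
\]
At such times, \eqref{count}, \eqref{ratio} and \eqref{comp} give
\begin{equation}
\label{logV}
\frac{d}{dt}\ln\frac\Phi\varphi\geq\frac\Gamma\Phi-\frac{5}{3t}-Ct^{-4/3}-C\varphi .
\end{equation}
All three terms of $\Gamma$ in \eqref{Gamma} are nonnegative.
In case 1, $\Gamma\geq c\,\alpha^W_r\geq cR$, so $\Gamma/\Phi\geq c$.
In case 2, $A^U_1>0$ at positive times and $\dot A^U_1\geq-\mu_0A^U_1$, so $A^U_r\geq ce^{-\mu_0t}$.
Moreover $\alpha^W_1\geq R^2/|A|\geq cR^2/\varphi$.
By the inequality of arithmetic and geometric means,
\[
\frac\Gamma\Phi\geq c\Big(\frac R\varphi+\frac{e^{-\mu_0t}}{R}\Big)\geq2c\,t^{-5/6}.
\]
In both cases $\Gamma/\Phi\geq5/(3t)$ for large $t$, and \eqref{logV} implies \eqref{V}.

$\bullet$ Integrating \eqref{V} gives $\liminf V>0$, and $P\geq V/N$.
\end{proof}

\section{An obstruction to susceptible releases}
\label{sec:obs}

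A susceptible strain can acquire resistance only from wild males, and the allele must pass through infected heterozygotes.
If these do poorly, no release effort compensates for it.
Let $\beta:=\omega^W/\omega^U$.

\begin{theorem}[Failure of all susceptible releases]
\label{th:obs}
Assume
\begin{equation}
\label{fail}
\beta+\kappa+\sqrt{2\beta\kappa}<1,
\end{equation}
and put $\rho:=\sqrt{\kappa/(2\beta)}$.
Let $L^U_1(0),A^U_1(0)>0$, all other components being initially zero.
Then, for every input with $v^W_1=v^W_2=0$,
\begin{equation}
\label{trap}
R(t)<\rho\,U(t),\qquad t\geq0 .
\end{equation}
In particular, the trajectory does not converge to $E^W$.
If moreover the input vanishes after some time, then $W/U\to0$.
\end{theorem}

\begin{proof}
$\bullet$ By \eqref{sums}, the uninfected remain of genotype $(r,r)$, with $U,L^U_1>0$.
The ratio $q:=R/U$ is continuous, since the input acts only on $A^W_3$.
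We have $q(0)=0$ and
\begin{equation}
\label{births}
\alpha^W_1=q(1+q)\,\alpha^U_1,\qquad\frac12\alpha^W_2=\frac{A^W_s}{|A|}\Big(q+\frac12\Big)U\leq\Big(q+\frac12\Big)U .
\end{equation}
Let $x:=L^W_1/L^U_1$ and $z:=A^W_1/U$.
Both vanish initially, and (H2) gives
\begin{equation}
\label{xz}
\sigma\dot x\leq\frac{\omega^UuU}{L^U_1}\big(\beta q(1+q)-x\big),\qquad\dot z\leq\frac{\nu L^U_1}{U}(x-z).
\end{equation}
Suppose that $q\leq\rho$ on $[0,t_*]$.
Then $x,z\leq\beta\rho(1+\rho)$ on this interval, by \eqref{xz}.
Next, $U(\tau)\leq e^{\mu_0(t-\tau)}U(t)$ for $\tau\leq t$, and $g^W_2(|L|)\geq g^W_2(0)$.
Solving \eqref{sysL} and then \eqref{sysA} for the heterozygotes, with the help of \eqref{births}, we obtain on $[0,t_*]$
\[
\frac12L^W_2\leq\frac{\omega^W(\rho+\frac12)}{g^W_2(0)-\sigma\mu_0}\,U,\qquad\frac12A^W_2\leq\kappa\Big(\rho+\frac12\Big)U .
\]
Consequently
\[
q\leq\beta\rho(1+\rho)+\kappa\Big(\rho+\frac12\Big)=\big(\beta+\kappa+\sqrt{2\beta\kappa}\big)\rho<\rho\quad\text{on }[0,t_*].
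\]
Thus $q$ never reaches $\rho$, which is \eqref{trap}.

$\bullet$ Suppose that the input vanishes after some time.
The trajectory is then bounded.
Let $\Psi:=A^W_s+\sigma\theta L^W_s$ with $\theta:=\nu/(g^W_2(0)-\sigma\mu_0)$.
Since $\alpha^W_s\leq A^W_s$, Lemma~\ref{le:casc} gives $\Psi\leq CA^W_s$ for large $t$, and
\[
\dot\Psi\leq-\mu_0\Psi-(1-\kappa)(\mu^W_2-\mu_0)A^W_s\leq-(\mu_0+c)\Psi .
\]
As $U\geq U(0)e^{-\mu_0t}$, it follows that $A^W_s/U\to0$.
Hence $q-z\to0$, and $\liminf u\geq1/(1+\rho)$ by \eqref{trap}.
Lemmas~\ref{le:apriori} and~\ref{le:casc} now give $cU\leq L^U_1\leq CU$ for large $t$, so the two prefactors in \eqref{xz} are bounded away from zero.
Therefore $q_+:=\limsup q$ satisfies
\[
q_+=\limsup z\leq\limsup x\leq\beta q_+(1+q_+)\leq\beta(1+\rho)\,q_+ .
\]
By \eqref{fail}, $\beta(1+\rho)=\beta+\sqrt{\beta\kappa/2}<1$.
So $q_+=0$, and $W/U=q+A^W_s/U\to0$.
\end{proof}

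Neither $\kappa$ nor (H1)--(H5) involves $\omega^U$.
Theorems~\ref{th:sus} and~\ref{th:obs} thus combine into an exact criterion.

\begin{corollary}[Optimality of the threshold]
\label{co:iff}
Fix all the data except $\omega^U$, and allow only releases of genotype $(s,s)$.
The following properties are equivalent.
\begin{enumerate}
\item $\kappa\geq1$.
\item For every $\omega^U\geq\omega^W$, the law \eqref{law} drives to $E^W$, with finitely many releases, every initial state whose uninfected part carries the allele $r$.
\item For every $\omega^U\geq\omega^W$, some input drives $E^U$ asymptotically to $E^W$.
\end{enumerate}
\end{corollary}

\begin{proof}
Property 1 implies 2 by Theorem~\ref{th:sus}, and 2 obviously implies 3.
If $\kappa<1$, then \eqref{fail} holds for large $\omega^U$, and 3 fails by Theorem~\ref{th:obs}.
\end{proof}

\section{Numerical comparison}
\label{sec:num}

We evaluate the conditions with the values used in \cite{PBS}, in days$^{-1}$: $\nu=0.1$, $\omega^U=18$, $\omega^W=12$, $\mu^U_1=0.057$ and $\mu^W_1=0.060$.
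The larval rates are $g^\eta_i(b)=g^\eta_i(0)(1+0.01b)$, with $g^U_1(0)=0.093$, $g^W_1(0)=0.098$ and $g^W_2(0)=g^W_3(0)=0.105$.
Then (H3)--(H5) hold, and $m^W_2(b^{**})=m^W_3(b^{**})=0.056$.
Let an adulticide raise the death rates $\mu^W_2\leq\mu^W_3$.
Replacement of the population $E^U$ is guaranteed in the following ranges.

\begin{center}
\begin{tabular}{lll}
\hline
 & Resistant strain & Susceptible strain\\
\hline
\cite{PBS}, reduced model & $\mu^W_2<0.113$ & $\mu^W_3<0.113$\\
Law \eqref{law}, reduced model & no restriction & $\mu^W_2\leq11.48$, any $\mu^W_3$\\
Law \eqref{law}, complete model & no restriction & $\mu^W_2\leq25.05$, any $\mu^W_3$\\
\hline
\end{tabular}
\end{center}

For a susceptible strain, the admissible mortality is about a hundred times larger in the reduced model.
Here $\beta=2/3$, and \eqref{fail} reads $\kappa<(\sqrt2-1)^2/3$.
With fertilities this high, Theorem~\ref{th:obs} applies only if the insecticide is almost entirely lethal to heterozygotes.

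\section{Conclusion}

Under (H1)--(H5), sampled counts of infected and uninfected adults suffice to replace a resistant wild population with finitely many releases, when the released strain carries the resistance allele or when $\kappa\geq1$.
For susceptible releases, $\kappa\geq1$ is exactly the condition for success at every wild fertility $\omega^U\geq\omega^W$.

For one given fertility, our results do not decide the case where $\kappa<1$ and \eqref{fail} does not hold.
The total release is bounded linearly in the initial wild population, but we do not claim that it is minimal, and we give no bound on the duration of the campaign.
Finally, when heterozygotes are not viable the population may pass through very low densities, where a stochastic model would be more appropriate.

\section*{Appendix -- Estimates for a two-phase lineage}
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

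Take a nonnegative linear combination of the equations \eqref{sys} over the genotypes of one infection status.
The corresponding larval and adult densities $x,y\geq0$ satisfy
\[
\sigma\dot x=f-\gamma x,\qquad\dot y=\nu x-\delta y+v,
\]
where $f,v\geq0$ and the mean rates obey $\gamma(t)\geq g^U_1(0)$ and $0\leq\delta(t)\leq\mu^W_3$.

\begin{lemma}
\label{le:casc}
Let $h,C_1>0$ and $I:=[t-h,t]\subset[0,+\infty)$.
There is $C_2>0$, depending only on $h$, $C_1$ and the model, with the following properties.
\begin{enumerate}
\item If $f\leq C_1y$ on $I$, then $x(t)\leq C_2\,y(t)$.
\item If $\gamma\leq C_1$ and $f\geq f_0$ on $I$ for some constant $f_0\geq0$, then $x(t),y(t)\geq f_0/C_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
$\bullet$ Point 1 is immediate for $\sigma=0$.
Let $\sigma=1$.
On $I$ we have $y\leq e^{\mu^W_3h}y(t)$, so integrating the second equation gives
\[
\nu\int_Ix\leq y(t)+\mu^W_3\int_Iy\leq Cy(t).
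\]
For each $\tau\in I$, the first equation gives $x(t)\leq x(\tau)+\int_If\leq x(\tau)+Cy(t)$.
Averaging over $\tau$ proves point 1.

$\bullet$ For point 2, the first equation gives $x\geq f_0(1-e^{-C_1h/2})/C_1$ on $[t-h/2,t]$, for both values of $\sigma$.
The second equation then gives $y(t)\geq\nu e^{-\mu^W_3h/2}\int_{t-h/2}^tx\geq cf_0$.
\end{proof}

\end{document}
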